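\documentclass[11pt]{article}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]

\newcommand{\bx}{{\bf X}}
\newcommand{\by}{{\bf Y}}
\newcommand{\bep}{{\boldsymbol\varepsilon}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hJ}{\hat J}
\newcommand{\qed}{\hfill$\Box$}

\title{Variable screening for arbitrarily correlated designs:\\
generic coefficients and recovery up to linear dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
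\maketitle

\begin{abstract}
We study variable screening in a linear model with $p$ covariates, at most $s$ of them active, and no condition on the design beyond normalization. An active variable counts as found if it lies within distance $\delta$ of the span of the selected variables. This cannot be guaranteed for all coefficient vectors, but we show that it can for generic ones. Suppose that the active coefficients carry independent Gaussian perturbations of size $b$, that the error has empirical norm at most $r$, and that the signal-to-noise ratio and $1/\delta$ are bounded by a power of $p$. Then, for every design, a rule selecting $O(s\log p)$ variables finds all active variables except with probability $O(s(\log p)^2 r/(b\delta))$. In the worst case over designs, this is optimal up to the logarithmic factors. For Gaussian errors we obtain a resolution $\delta$ of order $n^{-1/2}$, optimal up to $\sqrt s$ and logarithmic factors. When $s\le\sqrt p$ and $b\delta/r$ exceeds a multiple of $(s\log p)^3$, the minimax number of selected variables is of order $s\log p/\log(b\delta/r)$. The rule is built from a polynomial partition of space and is not computationally efficient. We also show that the Lasso finds the active variables in the same sense for every design, at a resolution of order $n^{-1/4}$ and with a number of variables that depends on the $\ell_1$-norm of the coefficients.
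\end{abstract}

\section{Introduction}

When there are many more covariates than observations, a regression analysis often starts by discarding most of them. We consider this step in the linear model
\begin{equation}\label{model}
\by=\bx\beta^0+\bep ,
\end{equation}
where $\by\in\R^n$ is the response, $\bx$ is a fixed $n\times p$ design matrix and the active set $S_0=\{j;\ \beta^0_j\neq0\}$ has at most $s$ elements. Variable screening asks for a small set $\hat S$ that contains $S_0$ with high probability.

The standard guarantees restrict the design. They use marginal correlations \citep{fanlv08}, coherence \citep{ahmed19}, compatibility constants for the Lasso \citep{tib96,bvdg11}, or sparse eigenvalues for best subset selection \citep{wainwright09}. Such conditions can break down as soon as a few covariates are nearly collinear. \citet{brgz13} identified near linear dependence as the source of the difficulty. They proposed to retain a whole group of nearly dependent variables whenever one member is active, and they constructed the groups by clustering with canonical correlations. Their guarantees again need a compatibility condition, now between the clusters, and a general design has no useful partition of this kind.

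We ask whether the principle behind their proposal is valid for every design. \emph{Can the active variables always be located up to near linear dependence?} To make this precise, we select a set $\hJ$ of at most $K$ representatives and retain every variable within distance $\delta$ of their span. The retained set may be large, but up to the resolution $\delta$ it has rank at most $K$.

The answer is positive once a small set of coefficient values is excluded. A beta-min condition excludes a short interval around zero. For an arbitrary design, we exclude a set of small Lebesgue measure whose position depends on the design and on the other coefficients. There is a second price, which is absent for well-conditioned designs: the number of representatives may have to exceed $s$ by a nearly logarithmic factor.

\subsection{Relation to earlier work and new contribution}

Measuring selection errors through column spaces is not new. \citet{zbt25} develop this viewpoint and a version of stability selection for it; their consistency theory uses structured designs and assumptions on a base procedure. \citet{meinshausen15} gives confidence statements for groups that are valid for every design, though their power depends on the design. \citet{kkmr23} point out that one dependence among three variables can already defeat agglomerative clustering. They, and \citet{kkmr24}, give efficient methods for prediction when the covariance has few outlying eigenvalues or few latent factors. \citet{cms25} treat prediction for arbitrary designs when the support is uniformly random. Here both the design and the support are arbitrary, the target is the active set, and only the values of the coefficients are generic, as in smoothed analysis \citep{st04}.

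That generic coefficients help is a familiar observation. Suppose that the error has empirical norm at most $r$. A given wrong model that misses variable $j$ by more than $\delta$ can fit the data only if $\beta_j^0$ lies in an interval of length $4r/\delta$. A union bound over the competing models leaves an exceptional set of measure $4p^sr/\delta$, which is useful only at enormous signal-to-noise ratios. We know of no earlier screening guarantee that covers all designs and supports and avoids a polynomial dependence on $p$.

Our main result, Theorem \ref{th.main}, replaces the factor $p^s$ by $s$ times logarithmic factors, using $O(s\log p)$ representatives when the signal-to-noise ratio is polynomially bounded. Theorem \ref{th.lower} shows that the resulting failure probability is optimal up to logarithms for errors of bounded norm. Corollary \ref{cor.budget} determines the minimax number of representatives up to constants, above a signal level polynomial in $s\log p$. Theorem \ref{th.lasso} gives a weaker guarantee for the Lasso, also for every design.

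The main tool is Theorem \ref{th.field}, on lines passing near a finite set of points. It is related to the joints problem \citep{gk10,kss10,quilodran10}, to the multilinear Kakeya inequality \citep{bct06,guth10} and to the tangent fields of \citet{acp05}. From \citet{guth10} and \citet{gk15} we take the idea of cutting space finely with polynomials that each line crosses only a few times. Our dimension grows like $s\log p$, so constants exponential in the dimension would destroy the result. We therefore use a randomized partition and measure its fineness by mutual information. The other borrowed tools are credited where they appear.

\section{Screening up to linear dependence}\label{sec.closure}

Write $\|u\|_n=\|u\|_2/\sqrt n$. Throughout, $p\ge3$, $1\le s\le p$ and $0<\delta\le1/2$, and the columns satisfy $\|\bx^{(j)}\|_n\le1$. The letters $c$ and $C$, when used for constants, denote positive universal constants that may change from line to line. For $J\subseteq\{1,\ldots,p\}$ put
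\[
\dist_j(J)=\min_{\gamma}\|\bx^{(j)}-\bx^{(J)}\gamma\|_n,\qquad
\cl_\delta(J)=\{j;\ \dist_j(J)\le\delta\}.
\]
For standardized variables, the closure $\cl_\delta(J)$ consists of those whose squared multiple correlation with $\bx^{(J)}$ is at least $1-\delta^2$. A rule with \emph{budget} $K$ selects a set $\hJ=\hJ(\by)$ with $|\hJ|\le K$, and reports $\hat S=\cl_\delta(\hJ)$.

If the design has good structure, a small budget gives a small $\hat S$ in the usual sense.

\begin{prop}\label{prop.size}
Let $K\ge1$ and $|J|\le K$. If $T\subseteq\cl_\delta(J)$ and the smallest eigenvalue of $(\bx^{(T)})^T\bx^{(T)}/n$ exceeds $2\delta^2$, then $|T|<2K$. In particular, for standardized variables, $\cl_\delta(J)$ meets fewer than $2K$ clusters of any partition whose empirical canonical correlations between clusters are at most $1/(4K)$.
\end{prop}
All proofs are collected in Section \ref{sec.proofs}. The partition in Proposition \ref{prop.size} need not be known, and its clusters may have more than $n$ members.

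For general designs, a beta-min condition is not enough even without noise. Let $e_0,\ldots,e_m$ be orthonormal for $\|\cdot\|_n$, and take the $2m$ columns $(e_0\pm e_j)/\sqrt2$. Giving coefficient one to both members of the $j$th pair produces the signal $\sqrt2e_0$, whichever $j$ is used. For $\delta\le1/3$, a rule that succeeds for every $j$ needs budget at least $3m/4$, by Lemma \ref{lem.count} below. The obstruction is the coincidence of the two coefficients, which suggests the following assumption.

\begin{description}
\item[(C)] The set $S_0$ is fixed, $|S_0|\le s$, and $\beta^0_{S_0}\sim{\cal N}(\bar\beta,b^2I)$ for an arbitrary vector $\bar\beta$ and some $b>0$.
\end{description}
Our upper bounds also have versions in terms of Lebesgue measure, which involve no random coefficients. We use two models for the error.
\begin{description}
\item[(N1)] $\|\bep\|_n\le r$. The error is otherwise arbitrary and may depend on $\beta^0$.
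\item[(N2)] $\bep\sim{\cal N}_n(0,\sigma^2I)$, independently of $\beta^0$.
\end{description}

\section{Selection of representatives}\label{sec.methods}

\subsection{Lasso with closure}

The simplest choice for $\hJ$ is the support of a minimizer of $\|\by-\bx\beta\|_n^2+\lambda\|\beta\|_1$. Some minimizer has linearly independent active columns. We take the first such support in a fixed ordering and call it $\hJ_\lambda(\by)$. The Lasso often picks just one member of a dependent group, but the closure restores the others.

\subsection{Tangent field selection (TFS)}

The second rule uses the geometry of the set of sparse signals. Changing an active coefficient $\beta_j^0$ moves the signal along a line with direction $\bx^{(j)}$, and this line stays in the set of sparse signals. We therefore look for a subspace at each point of this set that nearly contains the directions of most lines through the point. The next theorem provides such subspaces for any finite set.

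\begin{theo}\label{th.field}
Let $d\ge2$ be even, let ${\cal A}\subset\R^d$ consist of $N\ge1$ points, and let $\rho>0$ and $0<\eta\le1/2$. Put $k=\lceil150\,dN^{4/d}\rceil$. There are subspaces $V(a)\subset\R^d$ of dimension $d/2$, $a\in{\cal A}$, such that
\[
D(x,v)=\max_{a\in{\cal A};\ \|a-x\|_2\le\rho}\big(\dist(v,V(a))-\eta\|v\|_2\big)_+ ,
\]
with an empty maximum read as zero, has the following properties.
\begin{enumerate}
\item For all $x,v\in\R^d$,
\[
\int_{\R}D(x+tv,v)\,dt\le C\rho k\log(k/\eta).
\]
\item For all $m\ge1$ and $x,v_1,\ldots,v_m\in\R^d$, and $\xi\sim{\cal N}_m(0,I)$,
\[
\EE\max_{j\le m}D\Big(x+\sum_{i=1}^m\xi_iv_i,\ v_j\Big)\le C\rho k\log(k/\eta).
\]
\end{enumerate}
\end{theo}
The bounds do not depend on the diameter of ${\cal A}$, and the second one does not depend on $m$. For $d$ of order $\log N$, the number $k$ is of order $\log N$ as well. We pass from $\R^n$ to such a dimension, and back, by the following lemma.

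\begin{lemma}\label{lem.proj}
Let $d$ be a positive multiple of $4$. Put $\Lambda=C(1+\sqrt{s\log(p)/d})$ and $\delta'=c\,\delta p^{-32/d}$, for suitable constants $C\ge1\ge c$. There is a linear map $\Pi:\R^n\to\R^d$ such that:
\begin{enumerate}
\item $\|\Pi u\|_2\le\Lambda\|u\|_n$ whenever $u$ is a linear combination of at most $2s$ columns;
\item for every subspace $V\subset\R^d$ of dimension $d/2$, the set $T(V)=\{j;\ \dist(\Pi\bx^{(j)},V)\le\delta'\}$ has a subset $J$ with $|J|\le2d$ and $T(V)\subseteq\cl_\delta(J)$.
\end{enumerate}
\end{lemma}

Let $B\ge r$ be a bound for the norm of the signal, and define
\begin{equation}\label{H}
H=s\log(3pB/r).
\end{equation}
For each set of $s$ columns, the ball of radius $B$ in their span has an $r$-net with at most $(3B/r)^s$ points, in the norm $\|\cdot\|_n$. Let ${\cal M}$ be the union of these nets, so that $|{\cal M}|\le e^H$. Algorithm \ref{alg} describes the rule. Its first two steps do not use the response.

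\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Put $d=4\lfloor K/8\rfloor$. Take $\Pi$, $\Lambda$ and $\delta'$ from Lemma \ref{lem.proj}.
\STATE Take the subspaces $V(\cdot)$ from Theorem \ref{th.field}, applied with ${\cal A}=\Pi{\cal M}$, $\rho=3\Lambda r$ and $\eta=\delta'/(2\Lambda)$.
\STATE Find the point $\hat m\in{\cal M}$ nearest to $\by$, breaking ties in a fixed order.
\STATE Return the subset $\hJ$ of $T(V(\Pi\hat m))$ given by Lemma \ref{lem.proj}.
\end{algorithmic}
\caption{Tangent field selection, with inputs $s$, $r$, $B$, $\delta$ and a budget $K\ge8$.}\label{alg}
\end{algorithm}

\section{Theoretical results for arbitrary designs}\label{sec.theory}

We treat the Lasso first, then TFS, and then the limits for all rules.

\subsection{Lasso with closure}

\begin{theo}\label{th.lasso}
Consider model (\ref{model}) with any design.
\begin{enumerate}
\item Fix $j$, the error $\bep$ and all coefficients other than $\beta^0_j$. For every $\lambda>0$,
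\[
\int_\R\dist_j(\hJ_\lambda(\by))^2\,d\beta^0_j\le\lambda .
\]
Thus the values of $\beta^0_j$ with $j\notin\cl_\delta(\hJ_\lambda(\by))$ have Lebesgue measure at most $\lambda/\delta^2$.
\item Assume (C) and (N2), and let $\lambda=8\tilde\sigma\sqrt{\log(np)/n}$ for some $\tilde\sigma\ge\sigma$. Let $\hJ=\hJ_\lambda(\by+\bep')$ with independent $\bep'\sim{\cal N}_n(0,(\tilde\sigma^2-\sigma^2)I)$. Then
\[
\EE|S_0\setminus\cl_\delta(\hJ)|\le\frac{|S_0|\,\lambda}{\sqrt{2\pi}\,b\delta^2},\qquad
\EE\big[|\hJ|\,\big|\,\beta^0\big]\le\frac{64\|\beta^0\|_1\log(np)}{\lambda}+4 .
\]
\end{enumerate}
\end{theo}
The added noise serves only to control $|\hJ|$. Suppose that $\delta$ is fixed, the coefficients are of order $b$, and $b$ exceeds a large multiple of $\sigma\sqrt{\log(np)/n}$. Choosing $\lambda$ as a small multiple of $b$, we find on average any prescribed fraction below one of the active variables, with $O(s\log(np))$ representatives.

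\textbf{Remark 1.} The square in $\lambda/\delta^2$ cannot be removed. Take the columns $e_0$ and $\sqrt{1-\alpha^2}e_0+\alpha e_1$, no noise, and a large first coefficient. The second variable is left out as long as $|\alpha^2\beta^0_2+\sqrt{1-\alpha^2}\lambda/2|\le\lambda/2$. This is an interval of length $\lambda/\alpha^2$, and on it the variable is missed by the distance $\alpha$. With $\lambda$ of order $n^{-1/2}$, the Lasso therefore resolves only distances of order $n^{-1/4}$.

\subsection{Tangent field selection}

Say that $j$ \emph{can be missed at} $\beta$ if $\|\bx\beta\|_n\le B$ and $j\notin\cl_\delta(\hJ(\by))$ for some $\by$ with $\|\by-\bx\beta\|_n\le r$. The following is our main result.

\begin{theo}\label{th.main}
Let $\bx$ be any design, $0<r\le B$ and $K\ge8$. With $H$ as in (\ref{H}), put
\[
\omega=CKe^{CH/K}\log(K/\delta)\,\frac r\delta .
\]
Algorithm \ref{alg} selects at most $K$ variables and has the following properties.
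\begin{enumerate}
\item Let $\beta$ vanish outside a set $S$ with $|S|\le s$. Fix $j\in S$ and all coefficients other than $\beta_j$. The values of $\beta_j$ at which $j$ can be missed are contained in a set of Lebesgue measure at most $\omega$.
\item Under (C), with probability at least $1-\omega/b$, no $j\in S_0$ can be missed at $\beta^0$.
\end{enumerate}
\end{theo}
Statement 1 says nothing about the sizes of the other coefficients, so weak active variables do not harm the strong ones. It yields the failure probability $s\omega/b$ for any law of $\beta^0_{S_0}$ whose one-dimensional conditional densities are at most $1/b$. Statement 2 saves the factor $s$ under (C).

Denote the failure event by
\[
{\cal F}=\{S_0\not\subseteq\cl_\delta(\hJ)\ \mbox{and}\ \|\bx\beta^0\|_n\le B\}.
\]
Since $B$ enters (\ref{H}) through a logarithm, it can be chosen generously. For $K=\max(8,\lceil H\rceil)$, Theorem \ref{th.main} gives, under (C) and (N1),
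\begin{equation}\label{mainbound}
\PP[{\cal F}]\le CH\log(H/\delta)\,\frac r{b\delta}.
\end{equation}
The vector $\by$ in Theorem \ref{th.main} is arbitrary, so it may be replaced by the fitted values of any estimator. In this way a bound on the prediction error becomes a screening guarantee. For Gaussian errors we use least squares over all subsets of size $s$.

\begin{corr}\label{cor.gauss}
Assume (C) and (N2). Put $r=8\sigma\sqrt{s\log(p)/n}$, let $B\ge r$ and $K\ge8$, and apply Algorithm \ref{alg} to the fitted values of best subset selection. Then $\PP[{\cal F}]\le\omega/b+p^{-s}$. In particular, for $K=\max(8,\lceil H\rceil)$,
\[
\PP[{\cal F}]\le CH\log(H/\delta)\,\frac{\sigma}{b\delta}\sqrt{\frac{s\log p}{n}}+p^{-s}.
\]
\end{corr}

\subsection{Lower bounds and the minimax budget}

Fix $n,p,s,b,\delta,B$ and one of the two error models. Define
\[
{\cal R}(K)=\sup_{\bx}\ \inf_{\hJ}\ \sup\ \PP[{\cal F}].
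\]
The infimum is over rules with budget $K$, which may depend on $\bx$ and on these parameters. The inner supremum is over $S_0$ and $\bar\beta$ in (C), and under (N1) also over the error. In this subsection and in its proofs we set $r=\sigma/(4\sqrt n)$ under (N2). We write
\[
R=b\delta/r,\qquad L=s\log(ep).
\]
The number $R$ is the signal-to-noise ratio at resolution $\delta$.

\begin{theo}\label{th.lower}
The following statements hold under (N1) and under (N2), already for designs with columns of unit norm.
\begin{enumerate}
\item If $\min(n-1,p)\ge4K+s$ and $B\ge2sb$, then ${\cal R}(K)\ge c\min(1,s/R)$.
\item If $s\ge2$, $R\ge1$, $n\ge L+1$ and $B\ge300L^3Rb$, then ${\cal R}(K)\ge1/2$ for all
\[
K\le\frac s{600}\max\Big\{1,\ \frac{\log(p/s)}{\log(80LR)}\Big\}.
\]
\end{enumerate}
\end{theo}
Statement 1 matches (\ref{mainbound}) up to the factor $\log(3pB/r)\log(H/\delta)$. Under (N2), a further factor $\sqrt{s\log p}$ separates it from Corollary \ref{cor.gauss}. By statement 2, a rule with budget $O(s)$ cannot succeed for all designs unless $LR$ is at least of the order of a positive power of $p/s$. This applies to best subset selection itself.

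\begin{corr}\label{cor.budget}
For every $a\ge1$ there are constants $c_a,C_a>0$ such that the following holds under (N1) and under (N2). Suppose that
\[
2\le s\le\sqrt p,\qquad n\ge L+1,\qquad R\ge C_aL^3,\qquad 300L^3Rb\le B\le p^ar .
\]
Then the smallest budget $K^*$ with ${\cal R}(K^*)<1/2$ satisfies
\[
c_a\,\frac{s\log p}{\log R}\le K^*\le C_a\,\frac{s\log p}{\log R}.
\]
\end{corr}

\subsection{A comparison}

Table \ref{tab} lists conditions for finding all active variables with probability $0.9$ under Gaussian errors. The first row is the classical condition, with compatibility constant $\phi_0$, as recalled in \citet[Sec.~4.4]{brgz13}. In the other rows the resolution $\delta$ takes the place of $\phi_0$. The constant $\phi_0$ is imposed by the design and may vanish, whereas $\delta$ is chosen by the statistician.

\begin{table}[ht]
\centering
\begin{tabular}{l|lll}
method & design & signal strength & representatives\\
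\hline
Lasso & $\phi_0>0$ & $\min_{j\in S_0}|\beta_j^0|\gtrsim s\sigma/(\phi_0^2\sqrt n)$ & \\
Lasso with closure & any & $b\gtrsim s\sigma/(\delta^2\sqrt n)$ & $s\|\beta^0\|_1/(b\delta^2)$\\
TFS & any & $b\gtrsim s^{3/2}\sigma/(\delta\sqrt n)$ & $s$\\
\hline
necessary & worst case & $b\gtrsim s\sigma/(\delta\sqrt n)$ & $s$
\end{tabular}
\caption{Screening under (N2), with logarithmic factors omitted. The last three rows assume (C). The last row holds under the conditions of Theorem \ref{th.lower}.}\label{tab}
\end{table}

\section{Conclusions}

For generic coefficients, the active variables can be located up to near linear dependence in every design, whether or not it has well-separated clusters. For fixed sparsity, the attainable resolution is of order $n^{-1/2}$ up to logarithms. In the range of Corollary \ref{cor.budget}, the number of representatives needed is of order $s\log p/\log R$. The Lasso has the same qualitative property at a coarser resolution.

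Two questions are not settled here. Under Gaussian errors, our upper and lower bounds for the resolution differ by $\sqrt s$, apart from logarithms. Also, TFS uses a net of size exponential in $s\log p$, and we do not know whether its guarantee can be reached in polynomial time.

\section{Proofs}\label{sec.proofs}

We divide all vectors in $\R^n$ by $\sqrt n$ and write $\|\cdot\|$ for the Euclidean norm. Thus $x_j=\bx^{(j)}/\sqrt n$ has norm at most one, and we observe $y=\theta+w$, where $\theta=\sum_j\beta^0_jx_j$ and $w=\bep/\sqrt n$. The matrix with columns $x_j$, $j\in J$, is $x_J$. The orthogonal projection onto a subspace $E$ is $P_E$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order.

\subsection{Proof of Proposition \ref{prop.size}}

By the Eckart--Young theorem, the squared Frobenius distance from $x_T$ to a matrix of rank at most $K$ is at least $\sum_{i>K}\sigma_i(x_T)^2$. If $|T|\ge2K$, this gives
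\[
|T|\delta^2\ge\sum_{j\in T}\dist_j(J)^2>2\delta^2(|T|-K)\ge|T|\delta^2,
\]
which is impossible. If the closure met $2K$ clusters, we could form $T$ by taking one of its variables from each. By Gershgorin's theorem the smallest eigenvalue would be at least $1-(2K-1)/(4K)>1/2\ge2\delta^2$, contradicting the first part.\qed

\subsection{Proof of Theorem \ref{th.field}}

We construct a random label whose law depends on a point $x\in\R^d$. Along any line this law changes little in total. Near each point of ${\cal A}$ it is nevertheless sensitive to $d/2$ directions, and $V(a)$ will be their orthogonal complement.

Put $q=C_1+\log(k/\eta)$, where the universal constant $C_1\ge4$ is chosen at the end. Both assertions are unchanged if all points, all vectors and $\rho$ are multiplied by the same number. So we may assume that $\rho=q^{-1/2}$. Let
\[
\gamma_a={\cal N}_d(a,I),\qquad\nu=N^{-1}\sum_{a\in{\cal A}}\gamma_a .
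\]
Let $\Phi(x)\in\R^M$ be the vector of monomials of degree at most $k$, where $M=\binom{d+k}d$. The first lemma is the radial isotropy theorem of \citet{tyler87} and \citet{forster02}; we include the short proof.

\begin{lemma}\label{lem.iso}
There is an invertible matrix $A$ such that $F=A\Phi/\|A\Phi\|$ satisfies $\int FF^Td\nu=I/M$.
\end{lemma}
Proof. Let $u=\Phi(x)/\|\Phi(x)\|$ with $x\sim\nu$. A nonzero polynomial vanishes only on a null set, so $\PP[e^Tu=0]=0$ for all unit vectors $e$. By compactness, there is $t\in(0,1)$ with $\PP[|e^Tu|<t]\le1/(2M)$ for all unit vectors $e$. For positive definite $Q$ put
\[
G(Q)=\EE\log(u^TQu)-M^{-1}\log\det Q .
\]
This function is invariant under scaling of $Q$. If the extreme eigenvalues of $Q$ are $1$ and $\lambda\le1$, then taking for $e$ a top eigenvector gives
\[
G(Q)\ge2\log t+\frac{\log\lambda}{2M}-\frac{\log\lambda}M ,
\]
which tends to infinity as $\lambda\to0$. Hence $G$ has a minimizer $Q$. Its gradient vanishes there, that is, $\EE[uu^T/(u^TQu)]=Q^{-1}/M$. Take $A=Q^{1/2}$.\qed

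Define
\[
\kappa(x,z)=\langle F(x),F(z)\rangle^2,\qquad
\Xi(x)=\int\kappa(x,z)^2\,\nu(dz),\qquad
h_x=\frac{\kappa(x,\cdot)}{\sqrt{\Xi(x)}} .
\]
Lemma \ref{lem.iso} gives $\int\kappa(x,z)\nu(dz)=1/M$, and so $\Xi\ge M^{-2}$. Each $h_x$ is a unit vector of $L^2(\nu)$. Thus $f(z|x)=h_x(z)^2$ is a probability density with respect to $\nu$, bounded by $M^2$. It is the law of the label at $x$.

We have $h_x=P(x)/\|P(x)\|$, where $P(x)=\langle A\Phi(x),F(\cdot)\rangle^2$ is a polynomial in $x$ of degree at most $2k$, with values in a finite-dimensional subspace of $L^2(\nu)$. Since $\Phi$ contains the constant monomial, $\|P(x)\|\ge\|A\Phi(x)\|^2/M$ is bounded away from zero. Hence $h_x$ and $f(z|x)$ are smooth in $x$ with derivatives of polynomial growth. This justifies the differentiations under Gaussian integrals below.

With $g\sim{\cal N}_d(0,I)$, define the seminorms
\[
{\cal S}_x(v)=\EE\|\partial_vh_{x+g}\|_{L^2(\nu)} .
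\]

\begin{lemma}\label{lem.speed}
For all $x,v,v_1,\ldots,v_m\in\R^d$,
\[
\int_\R{\cal S}_{x+tv}(v)\,dt\le2\pi k,\qquad
{\cal S}_x(v)\le3k\|v\|,\qquad
\EE\max_{j\le m}{\cal S}_{x+\sum_i\xi_iv_i}(v_j)\le3k .
\]
\end{lemma}
Proof. By Crofton's formula, the length of a smooth curve on a Euclidean unit sphere is $\pi$ times the expected number of parameter values at which it meets a uniformly random hyperplane through the origin \citep{ek95}. Along a line, a linear functional of $P$ is a polynomial of degree at most $2k$, which is nonzero for almost every functional. So the curve $t\mapsto h_{x+tv}$ has length at most $2\pi k$. Replacing $x$ by $x+g$ and averaging proves the first bound.

For the second, let $\|v\|=1$ and condition on the component of $g$ orthogonal to $v$. The remaining component has density at most $(2\pi)^{-1/2}$, so ${\cal S}_x(v)\le\sqrt{2\pi}\,k$.

For the third we use a rotation, as \citet{kane11} does for polynomial threshold functions. Let $T=(v_1,\ldots,v_m)$, and let $\xi'$ be an independent copy of $\xi$. Along the ellipse $x+g+T(\xi\cos t+\xi'\sin t)$, $0\le t<2\pi$, a linear functional of $P$ is a trigonometric polynomial of degree at most $2k$. The image of the ellipse under $h$ therefore has length at most $4\pi k$. For each $t$, the pair $(\xi\cos t+\xi'\sin t,\ -\xi\sin t+\xi'\cos t)$ has the law of $(\xi,\xi')$. Taking expectations gives $\EE\,{\cal S}_{x+T\xi}(T\xi')\le2k$. For any seminorm ${\cal S}$ and any $j$, Jensen's inequality given $\xi_j'$ shows that $\EE\,{\cal S}(T\xi')\ge\sqrt{2/\pi}\,{\cal S}(v_j)$. Applying this conditionally on $\xi$ yields the bound $\sqrt{2\pi}\,k\le3k$.\qed

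For a random point $W\in\R^d$, let $Z$ have conditional density $f(\cdot|W)$, and write $I(W;Z)$ for the mutual information.

\begin{lemma}\label{lem.info}
\begin{enumerate}
\item If $W\sim\gamma_a$ with $a\in{\cal A}$, then $I(W;Z)\ge\log M-d\log2-2\log N$.
\item If $W$ takes its values in an affine subspace of dimension $m$, then $I(W;Z)\le\log\binom{m+2k}m$.
\end{enumerate}
\end{lemma}
Proof. The unit vectors $\Psi(x)=F(x)\otimes F(x)$ are scalar multiples of a vector polynomial of degree at most $2k$. Hence $Q=\int\Psi\Psi^Td\nu$ has rank at most $\binom{d+2k}d\le2^dM$. We have $\Xi(x)=\Psi(x)^TQ\Psi(x)$. For $\nu$-almost every $x$, the vector $\Psi(x)$ lies in the range of $Q$, and the Cauchy--Schwarz inequality gives $1\le\Xi(x)\,\Psi(x)^TQ^+\Psi(x)$, with $Q^+$ the pseudo-inverse. It follows that
\[
\int\Xi^{-1}d\nu\le\tr(Q^+Q)\le2^dM .
\]
Since $\gamma_a\le N\nu$,
\[
\EE\frac1{\kappa(W,Z)}=\EE\frac{\int\kappa(W,z)\,\nu(dz)}{\Xi(W)}=\frac1M\,\EE\frac1{\Xi(W)}\le2^dN .
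\]
By Jensen's inequality, $\EE\log\kappa(W,Z)\ge-\log(2^dN)$. If $W'\sim\gamma_a$ is independent of $Z$, then $\EE\kappa(W',Z)\le N/M$, again because $\gamma_a\le N\nu$. The variational formula for relative entropy gives
\[
I(W;Z)\ge\EE\log\kappa(W,Z)-\log\EE\kappa(W',Z),
\]
and statement 1 follows.

On an affine subspace of dimension $m$, the functions $h_x$ span a space of dimension $M'\le\binom{m+2k}m$. Let $\varphi_1,\ldots,\varphi_{M'}$ be an orthonormal basis of this space. Then $f_0=\sum_i\varphi_i^2/M'$ is a probability density, and $f(\cdot|x)\le M'f_0$ by the Cauchy--Schwarz inequality. The mutual information is at most the mean relative entropy of $f(\cdot|W)$ with respect to $f_0$, which is at most $\log M'$.\qed

\begin{lemma}\label{lem.subspace}
For every $a\in{\cal A}$ there is a subspace $V(a)$ of dimension $d/2$ such that, for all unit vectors $v$,
\[
\dist(v,V(a))\le C\sqrt q\;{\cal S}_a(v)^{1-2/q}.
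\]
\end{lemma}
Proof. Translate so that $a=0$, and write $\gamma=\gamma_0$. Let
\[
O_t\varphi(x)=\EE\,\varphi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big)
\]
be the Ornstein--Uhlenbeck semigroup. De Bruijn's identity \citep[Ch.~5]{bgl14} states that, for bounded $\varphi\ge0$,
\begin{equation}\label{debruijn}
\int\varphi\log\frac{\varphi}{\int\varphi\,d\gamma}\,d\gamma=\int_0^\infty\!\!\int\frac{\|\nabla O_t\varphi\|^2}{O_t\varphi}\,d\gamma\,dt .
\end{equation}
Let $U$ and $g$ be independent with law $\gamma$. Put $W=e^{-t}U+\sqrt{1-e^{-2t}}\,g$ and draw $Z$ from $f(\cdot|W)$. Given $U=x$, the label has density $f_t(z|x)=O_t[f(z|\cdot)](x)$. Define the score and its integrated covariance by
\[
\psi_t=\nabla_x\log f_t(Z|x)\big|_{x=U},\qquad
\Gamma=\int_0^\infty\EE[\psi_t\psi_t^T]\,dt .
\]
We show first that $\Gamma$ has $d/2$ eigenvalues of size at least one, and then that $\Gamma v$ is small when ${\cal S}_a(v)$ is small.

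\emph{Eigenvalues of $\Gamma$.} Apply (\ref{debruijn}) to $f(z|\cdot)$ and integrate over $z$. This gives $\tr\,\Gamma=I(W;Z)$, which is finite. Let $E$ be any subspace of dimension $m=d/2$. Then $O_t=O_t^{E^\perp}O_t^E$, where the two factors act on the respective components of $x$. The partial gradient $\nabla_E$ commutes with $O_t^{E^\perp}$, the measure $\gamma$ is invariant under $O_t^{E^\perp}$, and $(u,y)\mapsto\|u\|^2/y$ is jointly convex. Therefore
\[
\int\frac{\|\nabla_EO_t\varphi\|^2}{O_t\varphi}\,d\gamma\le\int\frac{\|\nabla_EO^E_t\varphi\|^2}{O^E_t\varphi}\,d\gamma .
\]
Take $\varphi=f(z|\cdot)$, integrate over $t$ and $z$, and use (\ref{debruijn}) on each translate of $E$. By statement 2 of Lemma \ref{lem.info},
\[
\tr(P_E\Gamma)\le I(W;Z\mid P_{E^\perp}W)\le\log\binom{m+2k}m\le m\log(5ek/d).
\]
Now let $E$ be spanned by eigenvectors for the $m$ largest eigenvalues of $\Gamma$. By statement 1 of Lemma \ref{lem.info} and $M\ge(k/d)^d$, the other $m$ eigenvalues sum to at least
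\[
d\log\frac k{2d}-2\log N-m\log\frac{5ek}d=m\log\frac k{20e\,dN^{4/d}}\ge m,
\]
because $20e^2<150$. One of them is at least one, and hence so are the $m$ largest. With $V(a)=E^\perp$ we obtain
\begin{equation}\label{distGamma}
\dist(v,V(a))=\|P_Ev\|\le\|\Gamma v\| .
\end{equation}

\emph{Size of $\Gamma v$.} Differentiating under the expectation gives $\partial_vf_t=e^{-t}O_t\partial_vf$. Also $\int|\partial_vf(z|x)|\,\nu(dz)\le2\|\partial_vh_x\|_{L^2(\nu)}$, since $f=h^2$. Hence
\[
\EE|v^T\psi_t|=\EE\int|\partial_vf_t(z|U)|\,\nu(dz)\le2\,{\cal S}_a(v).
\]
Gaussian integration by parts gives a second expression, $\psi_t=\alpha_t\,\EE[g\mid U,Z]$ with $\alpha_t=(e^{2t}-1)^{-1/2}$. For unit vectors $u$ and $v$ it follows that
\[
\|v^T\psi_t\|_{L^2}\le\alpha_t,\qquad\|u^T\psi_t\|_{L^q}\le\sqrt q\,\alpha_t .
\]
We use H\"older's inequality with exponents $q$ and $q/(q-1)$, and interpolate the latter norm between $L^1$ and $L^2$:
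\[
\EE|(u^T\psi_t)(v^T\psi_t)|\le\sqrt q\,\alpha_t^{1+2/q}\big(2\,{\cal S}_a(v)\big)^{1-2/q}.
\]
As $q\ge4$, we have $\alpha_t^{1+2/q}\le\alpha_t+\alpha_t^{3/2}$, which is integrable on $(0,\infty)$. Integrating, maximizing over $u$ and using (\ref{distGamma}) proves the lemma.\qed

\textbf{Proof of Theorem \ref{th.field}.} It remains to move the base point of the seminorm. Let $\|x-a\|\le\rho=q^{-1/2}$ and $\|v\|=1$, and put $x'=x+q(a-x)$. The standard Gaussian density $\phi$ satisfies
\[
\phi(u-a)=\phi(u-x)^{1-1/q}\,\phi(u-x')^{1/q}\,e^{(q-1)\|a-x\|^2/2}.
\]
By H\"older's inequality, Lemma \ref{lem.speed} and $q\ge\log k$,
\[
{\cal S}_a(v)\le\sqrt e\;{\cal S}_x(v)^{1-1/q}\,{\cal S}_{x'}(v)^{1/q}\le C\,{\cal S}_x(v)^{1-1/q}.
\]
Lemma \ref{lem.subspace} now gives $\dist(v,V(a))\le C\sqrt q\,{\cal S}_x(v)^{1-\zeta}$, where $1-\zeta=(1-1/q)(1-2/q)$ and so $0<\zeta\le3/q$. For all $y\ge0$,
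\[
y^{1-\zeta}\le(y+e^{-2q})^{1-\zeta}\le e^6(y+e^{-2q}).
\]
Thus $\dist(v,V(a))\le C\sqrt q\,{\cal S}_x(v)+C\sqrt q\,e^{-2q}$, with $C$ not depending on $C_1$. For $C_1$ large enough, the last term is at most $e^{-q}\le\eta$. By homogeneity, for all $x$ and $v$,
\[
D(x,v)\le C\sqrt q\,{\cal S}_x(v)=C\rho q\,{\cal S}_x(v).
\]
Both statements follow from Lemma \ref{lem.speed}, since $q\le C\log(k/\eta)$.\qed

\subsection{Proof of Lemma \ref{lem.proj}}

Write $d=4\ell$ and let $\Pi=G/\sqrt d$, where $G$ is a $d\times n$ matrix of independent standard Gaussian variables. We use two facts about such matrices. A $d\times m$ matrix has norm above $\sqrt d+\sqrt m+t$ with probability at most $e^{-t^2/2}$ \citep[Th.~II.13]{ds01}. For a $d\times d$ matrix and $t>0$,
\[
\PP\big[\sigma_{d-\ell+1}\le t\ell/\sqrt d\,\big]\le(C_0t)^{\ell^2},
\]
with a universal $C_0\ge1$ \citep{szarek91}.

Apply the first fact with $t^2=4s\log p+4$ to the at most $p^{2s}$ spans of $2s$ columns. Statement 1 then holds with probability at least $1-e^{-2}$.

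For each set $J$ of $2d$ linearly independent columns, let $U_J$ be a fixed matrix of $d$ leading left singular vectors of $x_J$. Then $GU_J$ is a $d\times d$ standard Gaussian matrix. Put $t=p^{-8/\ell}/(3C_0)$. There are at most $p^{8\ell}$ sets $J$. So, with probability at least $1-3^{-\ell^2}\ge2/3$,
\begin{equation}\label{szarek}
\sigma_{3\ell+1}(\Pi U_J)>t/4\quad\mbox{for all such }J.
\end{equation}
Fix $\Pi$ satisfying both statement 1 and (\ref{szarek}), and put $\delta'=\delta t/16$.

If the columns in $T(V)$ have rank at most $2d$, let $J$ index a basis. Otherwise choose $J\subseteq T(V)$ of size $2d$ whose columns span a parallelepiped of maximal volume, as in rank-revealing factorizations \citep{ge96}. Suppose that some $j\in T(V)$ has $\dist_j(J)>\delta$. Exchanging $i\in J$ for $j$ cannot increase the volume, so
\[
\dist_i(J\setminus\{i\})\ge\dist_j(J\setminus\{i\})>\delta\quad\mbox{for all }i\in J .
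\]
Consequently,
\[
\sum_{i=1}^{2d}\sigma_i(x_J)^{-2}=\tr\big((x_J^Tx_J)^{-1}\big)=\sum_{i\in J}\dist_i(J\setminus\{i\})^{-2}<2d/\delta^2,
\]
which forces $\sigma_d(x_J)^2>\delta^2/2$. By the Eckart--Young theorem and (\ref{szarek}),
\[
\|P_{V^\perp}\Pi x_J\|_F^2\ge\frac{\delta^2}2\|P_{V^\perp}\Pi U_J\|_F^2\ge\frac{\delta^2}2\sum_{i>2\ell}\sigma_i(\Pi U_J)^2>\frac{\delta^2\ell t^2}{32}=2d\,\delta'^2 .
\]
This contradicts $J\subseteq T(V)$.\qed

\subsection{Proof of Theorem \ref{th.lasso}}

The Lasso residual $e(y)$ is the projection of $y$ onto the convex set $\{u;\ \max_j|x_j^Tu|\le\lambda/2\}$, and is therefore $1$-Lipschitz \citep{tt12}. Consider the set of $y$ on which the chosen solution has a given support $J$ and given signs, and let $E$ be the span of $x_J$. On this set $y-e(y)\in E$, and $x_J^Te(y)$ is fixed by the signs. Hence $e(y)=P_{E^\perp}y+\mathrm{const}$ there. There are finitely many such sets, and two Lipschitz maps that agree on a set have equal derivatives almost everywhere on it.

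Apply this on the line obtained by varying $\beta_j^0$. For almost every $\beta_j^0$,
\[
\frac{d}{d\beta^0_j}\,x_j^Te(y)=x_j^TP_{E^\perp}x_j=\dist_j(\hJ_\lambda)^2 .
\]
The Lipschitz function $x_j^Te(y)$ takes values in $[-\lambda/2,\lambda/2]$, which proves statement 1. The first bound of statement 2 follows, because $\beta_j^0$ has conditional density at most $1/(\sqrt{2\pi}\,b)$.

For the second bound, condition on $\beta^0$. Let $w\sim{\cal N}_n(0,v^2I)$, with $v=\tilde\sigma/\sqrt n$, now denote the total noise, and let $\Delta$ be the fitted vector minus $\theta$. By the argument above, the fitted vector has divergence $|\hJ|$ almost everywhere. Stein's identity gives the known formula $\EE|\hJ|=\EE[w^T\Delta]/v^2$ for the degrees of freedom \citep{tt12}. The solution $\hat\beta$ satisfies
\[
\|\Delta\|^2+\lambda\|\hat\beta\|_1\le2w^T\Delta+\lambda\|\beta^0\|_1 .
\]
The event ${\cal T}=\{\max_j|x_j^Tw|\le\lambda/4\}$ fails with probability at most $2/(n^2p)$. On ${\cal T}$, the last display gives $\|\hat\beta\|_1\le3\|\beta^0\|_1$, and so $w^T\Delta\le\lambda\|\beta^0\|_1$. In every case, combining it with $w^T\Delta\le\|w\|^2+\|\Delta\|^2/4$ gives $w^T\Delta\le2\|w\|^2+\lambda\|\beta^0\|_1/2$. By the Cauchy--Schwarz inequality, $\EE[\|w\|^2;{\cal T}^c]\le v^2\sqrt{6/p}\le2v^2$. Therefore $\EE|\hJ|\le\lambda\|\beta^0\|_1/v^2+4$, where $\lambda^2/v^2=64\log(np)$.\qed

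\subsection{Proof of Theorem \ref{th.main}}

We have $2d\le K\le4d$, so the rule respects its budget. Suppose that $j$ can be missed at $\beta$. Let $\theta=\sum_i\beta_ix_i$, and let $y$ be an observation at which this happens. Some point of ${\cal M}$ is within $r$ of $\theta$. Hence $\|\hat m-y\|\le2r$ and $\|\hat m-\theta\|\le3r$. The difference $\hat m-\theta$ involves at most $2s$ columns, so
\[
\|\Pi\hat m-\Pi\theta\|\le3\Lambda r=\rho .
\]
Since $j\notin\cl_\delta(\hJ)$, Lemma \ref{lem.proj} gives $\dist(\Pi x_j,V(\Pi\hat m))>\delta'$. Moreover, $\eta\|\Pi x_j\|\le\eta\Lambda=\delta'/2$. It follows that
\begin{equation}\label{defect}
D(\Pi\theta,\Pi x_j)\ge\delta'/2 .
\end{equation}
This is a Borel condition on $\beta$, and it does not involve $y$.

As $\beta_j$ varies, $\Pi\theta$ moves along a line with direction $\Pi x_j$. By statement 1 of Theorem \ref{th.field} and Markov's inequality, (\ref{defect}) holds on a set of measure at most
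\[
\omega'=C\rho k\log(k/\eta)/\delta' .
\]
Under (C), we have $\Pi\theta=x+\sum_{i\in S_0}\xi_i\,b\Pi x_i$ for a fixed point $x$. Since $D(\cdot,bv)=bD(\cdot,v)$, statement 2 of Theorem \ref{th.field} shows that (\ref{defect}) holds for some $j\in S_0$ with probability at most $\omega'/b$.

Finally, $|{\cal A}|\le e^H$ and $s\log p\le H$. Hence
\[
k\le151\,de^{4H/d},\qquad\Lambda\le Ce^{H/d},\qquad1/\delta'\le Ce^{32H/d}/\delta ,
\]
and $\log(k/\eta)\le C(\log(d/\delta)+H/d)\le Ce^{H/d}\log(K/\delta)$. Multiplying these bounds gives $\omega'\le\omega$.\qed

\subsection{Proof of Corollary \ref{cor.gauss}}

The error $\Delta$ of the best subset fit satisfies $\|\Delta\|^2\le2w^T\Delta$ and lies in the span $E$ of at most $2s$ columns. So $\|\Delta\|\le2\max_E\|P_Ew\|$, with a maximum over at most $p^{2s}$ subspaces. By Gaussian concentration and a union bound, with probability at least $1-p^{-s}$,
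\[
\|\Delta\|\le\frac{2\sigma}{\sqrt n}\big(\sqrt{2s}+\sqrt{6s\log p}\,\big)\le r .
\]
On this event, ${\cal F}$ implies that some $j\in S_0$ can be missed at $\beta^0$. Now apply Theorem \ref{th.main}.\qed

\subsection{Proof of Theorem \ref{th.lower}}

\begin{lemma}\label{lem.count}
Let $e_0,\ldots,e_m$ be orthonormal and $2\delta\le\alpha\le1$. A subspace $V$ of dimension at most $K$ is within distance $\delta$ of at most $4K/3$ of the vectors $\sqrt{1-\alpha^2}\,e_0+\alpha e_j$, $1\le j\le m$.
\end{lemma}
Proof. Let $V'$ be spanned by $V$ and $e_0$. Each such $j$ has $\dist(e_j,V')\le\delta/\alpha\le1/2$, and so $\|P_{V'}e_j\|^2\ge3/4$. On the other hand, $\sum_{j\ge1}\|P_{V'}e_j\|^2\le\dim V'-1\le K$.\qed

Put $\alpha=2\delta$. In both constructions, unused columns are set equal to $e_0$. We draw the support at random in such a way that (C) holds given the support. It suffices to bound the average of $\PP[{\cal F}]$ from below.

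We will define a substitute signal $\theta'$, and an event ${\cal E}$ on which $\|\theta-\theta'\|\le r$ and $\|\theta\|\le B$. Under (N1), let $y'=\theta'$, and choose the error so that $y=y'$ on ${\cal E}$. Under (N2), let $y'=\theta'+w$. Given $\theta$ and $\theta'$, on ${\cal E}$, the laws of $y$ and $y'$ then differ by at most $1/(4\sqrt{2\pi})<1/10$ in total variation.

\textbf{Statement 1.} Use the $m=4K+s$ vectors of Lemma \ref{lem.count} as columns. Draw distinct indices $j_1,\ldots,j_s$ uniformly, and give them independent ${\cal N}(0,b^2)$ coefficients $z_1,\ldots,z_s$. Let $i^*$ minimize $|z_i|$, and put
\[
\theta'=\theta-\alpha z_{i^*}e_{j_{i^*}},\qquad
{\cal E}=\Big\{\alpha|z_{i^*}|\le r,\ \sum_i|z_i|\le2sb\Big\}.
\]
The vector $\theta'$ is determined by $z$ and the indices $j_i$ with $i\ne i^*$. Given these, $j_{i^*}$ is uniform on $4K+1$ values. By Lemma \ref{lem.count}, a rule applied to $y'$ misses $j_{i^*}$ with conditional probability at least $2/3$. Therefore $\PP[{\cal F}]\ge(2/3-1/10)\,\PP[{\cal E}]$.

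The two conditions in ${\cal E}$ are decreasing in the independent variables $|z_i|$, so they are positively correlated by Harris' inequality. The second has probability at least $1/2$, by Markov's inequality. The first has probability
\[
1-\big(1-\PP[|z_1|\le r/\alpha]\big)^s\ge c\min(1,s/R).
\]

\textbf{Statement 2.} The design encodes the axis-parallel lines of a grid, which is the standard example for the joints problem. One variable fixes a line and a second moves along it. The position reached does not reveal which axis was used. Put
\[
t=\lfloor s/2\rfloor,\qquad h=1+\Big\lfloor\frac{\log(p/s)}{\log(80LR)}\Big\rfloor,
\]
\[
T=b\sqrt{20L},\qquad\Delta=\frac r{2\alpha\sqrt L},\qquad\mu=\frac{6\alpha LT^2}r+\sqrt L\,T .
\]
Then $th\le L\le n-1$. The grid ${\cal G}=\Delta\mathbb Z\cap[-T,T]$ has at most $1+2T/\Delta\le37LR$ points. Choose orthonormal vectors $e_0$ and $e_{l,i}$, for $l\le t$ and $i\le h$. The columns are
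\[
u_{l,i}=\sqrt{1-\alpha^2}\,e_0+\alpha e_{l,i},\qquad
v_{l,a}=\sqrt{1-\frac{\alpha^2\|a\|^2}{\mu^2}}\;e_0+\frac\alpha\mu\sum_{i=1}^ha_ie_{l,i},
\]
where $a$ runs over the points of ${\cal G}^h$ with at least one zero coordinate. These are unit vectors, and their number is at most
\[
2th|{\cal G}|^{h-1}\le s(2|{\cal G}|)^{h-1}\le s(80LR)^{h-1}\le p .
\]

Draw independent ${\cal N}(0,b^2)$ variables $z_{l,i}$ and $z'_l$, and independent uniform indices $i_l\in\{1,\ldots,h\}$. Define $a_l\in{\cal G}^h$ by setting coordinate $i_l$ to zero and rounding every other $z_{l,i}$ to the nearest point of ${\cal G}$. The signal is
\[
\theta=\sum_{l=1}^t\big(z_{l,i_l}\,u_{l,i_l}+(\mu+z'_l)\,v_{l,a_l}\big).
\]
The variables $z_{l,i_l}$ and $z_l'$ are independent of the support, so (C) holds given the support. Put
\[
\theta'=\theta_0'\,e_0+\alpha\sum_{l,i}z_{l,i}\,e_{l,i},\qquad
\theta_0'=\sum_{l=1}^t\big(\sqrt{1-\alpha^2}\,z_{l,i_l}+\mu+z'_l\big).
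\]
Let ${\cal E}$ be the event that all $|z_{l,i}|$ and all $|z'_l|$ are at most $T$. By Chebyshev's inequality, $\PP[{\cal E}^c]\le2Lb^2/T^2=1/10$. On ${\cal E}$, each coordinate of $\theta-\theta'$ along an $e_{l,i}$ is at most $\alpha(\Delta+T^2/\mu)$ in absolute value. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, the coordinate along $e_0$ is at most $2\alpha^2LT^2/\mu$ in absolute value. Hence, on ${\cal E}$,
\[
\|\theta-\theta'\|\le\alpha\sqrt L\,\Delta+\frac{3\alpha LT^2}\mu\le r,\qquad
\|\theta\|\le t(\mu+2T)\le300L^3Rb\le B .
\]

Let $\iota=(i_1,\ldots,i_t)$. It is independent of $z=(z_{l,i})$, so
\[
I(\iota;y')\le I(\iota;\theta_0'\mid z)\le I\big((\iota,z);\theta_0'\big)=\tfrac12\log(2-\alpha^2)\le\tfrac12\log2 .
\]
The assumption on $K$ and $t\ge s/3$ give $K\le th/200$. By Lemma \ref{lem.count}, a closure contains at most $4K/3$ of the $u_{l,i}$. By the inequality of arithmetic and geometric means, a fixed closure contains all the $u_{l,i_l}$ with probability at most $(4K/(3th))^t\le e^{-5}$. Fano's inequality now shows that a rule applied to $y'$ succeeds with probability at most $(\frac12\log2+\log2)/5<1/4$. Consequently $\PP[{\cal F}]\ge3/4-1/10-1/10>1/2$.\qed

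\subsection{Proof of Corollary \ref{cor.budget}}

The lower bound follows from statement 2 of Theorem \ref{th.lower}, since $\log(p/s)\ge\frac12\log p$ and, for $C_a\ge80$, $\log(80LR)\le2\log R$.

For the upper bound, write $C'$ for constants depending only on $a$. The assumptions give $R\le p^a$ and $1/\delta\le p^a$. Use Theorem \ref{th.main} under (N1). Under (N2) use Corollary \ref{cor.gauss}, whose radius equals $32r\sqrt{s\log p}\le B$ in the present notation. In both cases $H\le C's\log p$. Let $K$ be the smallest integer with $K\ge8$ and $e^{CH/K}\le R^{1/6}$. Then $K\le C's\log p/\log R$, so that $K\le C'L$ and $\log(K/\delta)\le C'L$. Hence
\[
{\cal R}(K)\le C'L^{5/2}R^{-5/6}+p^{-s}.
\]
For $R\ge C_aL^3$ with $C_a$ large enough, this is less than $1/2$.\qed

\end{document}
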